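# Maximal order per linear solve for large systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximal order of convergence that an iterative method for a large nonlinear system can obtain from a given number of linear solves and matrix factorizations. The method may follow arbitrary measurable rules and evaluate derivatives of any order. It accesses derivative matrices only through products with vectors and linear solves, and it handles $q$ vectors in dimension $n\ge 2q+2$. If it performs $m$ factorizations, with $s_i$ solves after the $i$th one, its order is at most $(1+s_1)\cdots(1+s_m)$. This bound is attained, and it holds for almost every small perturbation of any smooth system by the gradient of a cubic polynomial. In this class, Newton's method is therefore optimal per linear solve, and Shamanskii's method is optimal for any prices of factorizations and solves. For semialgebraic methods on almost every quadratic system, the bound persists when solves are replaced by arbitrary semialgebraic computations on the Jacobian matrices, provided that the number $r$ of values returned satisfies $32q^2(r+3n)<n^2$.

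*Keywords:* Nonlinear systems; Newton's method; Convergence order; Linear solves; Efficiency index

## 1. Introduction

In this paper, we find how much order of convergence can be extracted from a given number of linear systems. Cordero, Hueso, Martínez and Torregrosa [1] raise the order of a method from $p$ to $2p$ by appending a Newton step. From the Midpoint method (MP) they obtain a method of order six (NM). Replacing its last Jacobian by a linear combination of the previous ones, they obtain a method of order five (RNM) with fewer evaluations, which still requires three linear systems. For large problems these systems often dominate the cost. One may then ask whether better matrices and right-hand sides, prepared with additional evaluations, could give more than the order $2^s$ of $s$ Newton steps.

The known limits on the order concern other resources. The Kung–Traub conjecture [2], recently proved by Colbrook [3], bounds the order of scalar methods by means of the number of evaluations. Castro Marín [4] proves the Cordero–Torregrosa conjecture for systems, which also counts evaluations, as do the bounds in [5,6]. Kung [7] counts the multiplications and divisions of a scalar rational iteration. The description of Newton's iterates by derivation trees in [8] suggests a doubling law, but it refers to Newton's method itself. The reuse of a factorization goes back to Traub [9] and Shamanskii [10], and Brent [11] optimized the amount of reuse within particular families. To our knowledge, no sharp bound in terms of solves and factorizations was available for general methods.

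We prove that the maximal order is $(1+s_1)\cdots(1+s_m)$ in two settings. In the first, the rules are arbitrary and may be randomized, derivative matrices are used through products and solves, and the number $q$ of vectors handled satisfies $n\ge2q+2$. In the second, the rules are semialgebraic, but a solve may be replaced by any semialgebraic computation on the entries of the Jacobians, with an output small compared with $n^2/q^2$.

Three ideas in the proofs come from earlier work. Perturbing a problem without changing the computed information is the basis of [5]. Hiding the solution in unexplored directions is standard in [12]. The counting argument of Section 3 is inspired by Yao's bound for inverting a permutation with advice [13].

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^\infty$, with Jacobian matrix $J_F$. A zero $\bar x$ of $F$ is *regular* if $J_F(\bar x)$ is nonsingular. Norms are Euclidean. An execution of a method transforms an estimate $x$ into a new one, $x^+$.

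**Definition 1.1.** A method has *order $p$ at $\bar x$* if there is $M>0$ such that
$$\|x^+-\bar x\|\le M\|x-\bar x\|^p$$
for every $x$ close to $\bar x$ (almost surely, for a randomized method). It has *order $p$* if this holds at every regular zero of every $F$. If an execution has cost $w$, the *efficiency index* is $p^{1/w}$.

We will use the following inequality, in which $|\cdot|$ applied to a set denotes Lebesgue measure.

**Theorem 1.1** (See [14]). *Let $K\subset\mathbb R^d$ be a convex body, let $E\subset K$ have positive measure, and let $\psi$ be a real polynomial of degree at most $k$. Then*
$$\sup_K|\psi|\le\left(\frac{4d\,|K|}{|E|}\right)^k\sup_E|\psi|.$$

In Section 2 we define the methods, find their maximal order and deduce the optimal efficiency index. Section 3 treats general matrix computations. In Section 4 we compare some known methods with the bound and count the linear solves in the experiments of [1].

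## 2. Description of the methods and convergence analysis

A *derivative matrix* is a matrix $\partial_{v_1}\cdots\partial_{v_k}J_F(y)$, $k\ge0$, or its transpose. Its *data* are the vectors $y-x,v_1,\dots,v_k$. A method keeps a list of derivative matrices, initially empty, and performs steps of three kinds.

**(C)** *Opening a cycle.* The method specifies derivative matrices to be added to the list. Nothing is returned.

**(E)** *Evaluation.* The method receives $F(y)$ at a chosen point $y$, or a product $Au$. Here $u$ is a chosen vector and $A$ is any derivative matrix, not necessarily in the list.

**(S)** *Solve.* The method chooses $A_1,\dots,A_k$ from the list, matrices $P,Q\in\mathbb R^{kn\times kn}$ and $b\in\mathbb R^{kn}$. It receives the solution $u=(u_1,\dots,u_k)$ of
$$\bigl(P+Q\,\mathrm{diag}(A_1,\dots,A_k)\bigr)u=b \tag{1}$$
and the products $A_iu_i$. If the matrix is singular, it is only told so.

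A final step outputs $x^+$. Every choice is an arbitrary Borel function of $x$, the previous answers and an independent random seed.

The *vectors of a step* are the data of the matrices specified in (C) or (E), the vector $y-x$ or $u$ in (E), the blocks $u_i$ in (S), and $x^+-x$ in the final step.

**Definition 2.1.** A method has *size $q$* if each execution involves at most $q$ vectors, counted with repetition. It has *type $(s_1,\dots,s_m)$* if it opens $m$ cycles and performs at most $s_i$ solves in the $i$th one. In that case we write
$$p=\prod_{i=1}^m(1+s_i). \tag{2}$$

Let us note that (1) is very general. The system $(\alpha A_1+\beta A_2)u=b$ used in [1] is obtained from the equations $u_1=u_2$ and $\alpha A_1u_1+\beta A_2u_2=b$. Further blocks describe products, shifts, low-rank corrections, rational weight functions of Jacobians and simultaneous systems. Each of these counts as one solve. Scalar weights built from inner products are part of the rules.

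A method based on factorizations opens a cycle whenever it factorizes a matrix. Several iterations of a method with memory, generated from one initial estimate, may be regarded as a single execution.

The order (2) is reached by a classical scheme.

**Theorem 2.1** (See [9,10]). *Consider the method whose $i$th cycle starts at the current estimate $z_0$ and computes*
$$z_{k+1}=z_k-J_F(z_0)^{-1}F(z_k),\qquad k=0,\dots,s_i-1. \tag{3}$$
*It has type $(s_1,\dots,s_m)$, size $m+1+2\sum s_i$ and order $p$.*

**Proof.** Each cycle involves one Jacobian, and each step (3) involves one point and one solution. Moreover,
$$z_{k+1}-\bar x=J_F(z_0)^{-1}\int_0^1\bigl(J_F(z_0)-J_F(\bar x+t(z_k-\bar x))\bigr)\,dt\;(z_k-\bar x).$$
By induction, $\|z_k-\bar x\|=O(\|z_0-\bar x\|^{k+1})$. □

In order to show that $p$ cannot be exceeded, we fix any $C^\infty$ function $F_0$ with a regular zero $\bar x_0$. Let $\Theta$ be the space of real polynomials on $\mathbb R^n$ of degree at most three, modulo constants, and put
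$$F_\theta=F_0+\nabla\theta,\qquad J_\theta=J_{F_\theta},\qquad\theta\in\Theta.$$
We choose a closed ball $D$ centered at $\bar x_0$ and a closed ball $\Omega\subset\Theta$ centered at $0$ such that
$$\|J_\theta(y)-J_0(\bar x_0)\|\le\tfrac12\|J_0(\bar x_0)^{-1}\|^{-1},\qquad y\in D,\ \theta\in\Omega.$$
We also take $\Omega$ so small that each $F_\theta$ has a zero $\bar x_\theta$ in the ball concentric with $D$ of half its radius. Averages of these Jacobians have uniformly bounded inverses, so $\|F_\theta(y)\|$ and $\|y-\bar x_\theta\|$ are comparable on $D$. Let $\Omega'=\frac12\Omega$.

In this section, positive constants $c,C$ depend only on these choices and on $q,m,p$.

For the next three lemmas we fix the seed, a point $x\in D$ and a small $h>0$. We take $\theta$ uniformly distributed in the convex set
$$\Omega_{x,h}=\{\theta\in\Omega:\|F_\theta(x)\|\le h\},$$
assumed to have positive measure. After adding empty steps, every execution has $q+m$ steps. We use the following notation.

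- $H_j$ is the record of the first $j$ steps and their answers.
- $\mathcal A_j\subset\Theta$ is the set of parameters that satisfy all the equations $F_\theta(y)=z$, $Au=z$ and $A_iu_i=z_i$ recorded in $H_j$. These equations are affine in $\theta$, so $\mathcal A_j$ is an affine subspace.
- $K_j=\mathcal A_j\cap\Omega_{x,h}$.
- $V_j$ is the span of the vectors of the first $j$ steps and of those chosen for step $j+1$. The solution blocks of step $j+1$ are not included, so $V_j$ is determined by $H_j$.

Finally, we set
$$d_j=\operatorname{dist}(\bar x_\theta-x,V_j),\qquad S_j=\sup_{\theta'\in K_j}\operatorname{dist}(\bar x_{\theta'}-x,V_j).$$

**Lemma 2.1.** *Almost surely, the conditional distribution of $\theta$ given $H_j$ has a density on $K_j$, with respect to Lebesgue measure on $\mathcal A_j$, of the form $|\pi_j|$, where $\pi_j$ is a polynomial of degree at most $j\dim\Theta$.*

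**Proof.** This is clear for $j=0$. Given $H_{j-1}$, step $j$ is fixed. A step without answer changes nothing. The answer to an evaluation is affine in $\theta$, and the claim follows from Fubini's theorem.

For a solve, the determinant of (1) is a polynomial on $\mathcal A_{j-1}$. If it vanishes identically, nothing is learned. Otherwise its zero set $Z$ is null, and the answer is a rational map $\Phi$ on $\mathcal A_{j-1}\setminus Z$. The fiber of an answer $(u,z)$ is exactly
$$\{\theta\in\mathcal A_{j-1}:A_i(\theta)u_i=z_i\text{ for all }i\}\setminus Z,$$
because these equations imply (1). Thus each fiber is an affine subspace with $Z$ removed.

Outside a null set, $\Phi$ has its maximal rank $\kappa$. Through a point of rank $\kappa$ we take a small $\kappa$-dimensional disc $T$, transverse to the fibers, on which $\Phi$ is injective. Let $e_l(a)$ be a smooth basis of $\ker d\Phi(a)$, $a\in T$. The map
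$$\Psi(a,t)=a+\sum_lt_le_l(a)$$
parametrizes the whole fibers that meet $T$, and it is injective outside $\Psi^{-1}(Z)$. Its Jacobian determinant is a polynomial in $t$ of degree at most $\kappa$.

Countably many such families of fibers cover almost all of $\mathcal A_{j-1}$, and we make them disjoint by discarding repeated fibers. By the change of variables formula, the conditional density on a fiber is proportional to $|\pi_{j-1}\circ\Psi|\,|\det d\Psi|$. This has the required form. □

**Lemma 2.2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability at least $1-\varepsilon$,*
$$d_j\ge c_\varepsilon S_j-Ch^{p+1}\qquad\text{for all }j. \tag{4}$$

**Proof.** We first replace the zero by a rational function of $\theta$. Let $T_\theta$ be the Taylor polynomial of degree $p$ of $\xi\mapsto F_\theta(x+\xi)$, and define
$$\xi_0=0,\qquad\xi_{k+1}=\xi_k-J_\theta(x)^{-1}T_\theta(\xi_k).$$
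As in Theorem 2.1, $\xi_p=\bar x_\theta-x+O(h^{p+1})$, uniformly on $\Omega_{x,h}$. Moreover, $\xi_p=R(\theta)/(\det J_\theta(x))^e$, where $R$ is a polynomial vector. Its degree and the exponent $e$ are bounded in terms of $n$ and $p$. The modulus of the denominator lies between two positive constants.

Now we condition on $H_j$. If $K_j$ is a point, then $d_j=S_j$. Otherwise, by Theorem 1.1, a polynomial $\psi$ of degree at most $k$ satisfies
$$\bigl|\{\theta\in K_j:|\psi(\theta)|<\eta\sup\nolimits_{K_j}|\psi|\}\bigr|\le4\dim\Theta\;\eta^{1/k}|K_j|. \tag{5}$$
Applied to $\pi_j$, this shows that $|\pi_j|\ge c\sup|\pi_j|$ on half of $K_j$. Hence the conditional density is at most $C/|K_j|$.

Next we apply (5) to the polynomial $\psi=\operatorname{dist}(R(\theta),V_j)^2$. Outside an event of conditional probability at most $C\eta^{1/k}$,
$$\operatorname{dist}(\xi_p(\theta),V_j)\ge c\sqrt\eta\,\sup_{\theta'\in K_j}\operatorname{dist}(\xi_p(\theta'),V_j).$$
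We obtain (4) by taking $\eta$ small and adding the probabilities over $j$. □

**Lemma 2.3.** *Let $n\ge2q+2$, $\theta\in\Omega'\cap\Omega_{x,h}$, and let $h$ be small. Then:*

(a) *$S_0\ge ch$;*

(b) *$S_j\ge c\,d_{j-1}$ if step $j$ is not a solve;*

(c) *$S_j\ge c\,d_{i-1}d_{j-1}$ if step $j$ is a solve in the cycle opened at step $i$.*

**Proof.** For (a), we choose a unit vector $w$ with $J_\theta(x)^{-1}w\perp V_0$. Adding a linear form to $\theta$, we get $\theta'\in\Omega_{x,h}$ with $F_{\theta'}(x)=hw$. Then $\bar x_{\theta'}-x=-hJ_\theta(x)^{-1}w+O(h^2)$, which proves (a).

For (b) and (c), we use the variable $\xi=y-x$ and write $\bar\xi=\bar x_\theta-x$ and $J=J_\theta(\bar x_\theta)$. Let $\ell_k$ be a linear form of norm one that vanishes on $V_k$ and satisfies $\ell_k(\bar\xi)=d_k$. Since $2q+1<n$, there is a unit vector $w$ such that
$$w\perp V_j,\qquad w\perp\bar\xi,\qquad J^{-1}w\perp V_j.$$
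We define
$$\begin{aligned}
\delta(\xi)&=\ell_{j-1}(\xi)\,w^T\xi,& a&=d_{j-1}&&\text{in case (b)},\\
\delta(\xi)&=\ell_{i-1}(\xi)\,\ell_{j-1}(\xi)\,w^T\xi,\qquad& a&=d_{i-1}d_{j-1}&&\text{in case (c)}.
\end{aligned}$$
Let $\theta'=\theta+\gamma\delta$, where the constant $\gamma>0$ is small enough that $\theta'\in\Omega$.

Let us check that $\theta'\in K_j$. Two factors of $\delta$ vanish on $V_{j-1}$, so $\nabla\delta=0$ on this subspace. In particular, $F_{\theta'}(x)=F_\theta(x)$. Differentiating along $V_{j-1}$, we see that a product $Au$ is unchanged whenever $u$ and the data of $A$ lie in $V_{j-1}$. This includes transposed products, since $\nabla^2\delta$ is symmetric. Hence all the equations in $H_{j-1}$ remain valid, and so do those of step $j$ in case (b).

In case (c), three factors vanish on $V_{i-1}$. Then $\nabla^2\delta$ and its derivatives along $V_{i-1}$ vanish on that subspace. All the matrices in the list are therefore unchanged, and the equations of step $j$ remain valid as well.

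Finally, $F_{\theta'}(\bar x_\theta)=\gamma aw$, because $w^T\bar\xi=0$. It follows that
$$\bar x_{\theta'}-\bar x_\theta=-\gamma a\,\hat J^{-1}w,$$
where $\hat J$ is the mean of $J_{\theta'}$ on the segment joining the two zeros. We have $\|\hat J^{-1}-J^{-1}\|\le C\gamma$, while $J^{-1}w$ is orthogonal to $V_j$ and has norm at least $c$. For a small fixed $\gamma$, the component of $\bar x_{\theta'}-\bar x_\theta$ orthogonal to $V_j$ thus has norm at least $ca$. Both parameters belong to $K_j$, so $2S_j\ge ca$. □

**Theorem 2.2.** *Consider a method of type $(s_1,\dots,s_m)$ and size $q$, with $n\ge2q+2$, and let $p$ be given by (2). Let $\theta$ be uniform in $\Omega'$, and let $x$ be uniform in the ball of radius $h$ centered at $\bar x_\theta$. For every $\varepsilon>0$ there are $c,h_0>0$, independent of the rules of the method, such that*
$$\operatorname{Prob}\bigl(\|x^+-\bar x_\theta\|\ge c\,h^p\bigr)\ge1-\varepsilon,\qquad0<h<h_0. \tag{6}$$
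*In particular, for almost every $\theta\in\Omega'$ the method has no order greater than $p$ at $\bar x_\theta$.*

**Proof.** We begin in the setting of the lemmas, and suppose that $\theta\in\Omega'$ and that (4) holds. Put $p_0=1$. Put $p_j=p_{j-1}$ in case (b) of Lemma 2.3, and $p_j=p_{j-1}+p_{i-1}$ in case (c). Each solve adds the exponent with which its cycle began, so $p_j\le p$ for all $j$.

By induction, (4) and Lemma 2.3 give $d_j\ge c'_\varepsilon h^{p_j}$ for small $h$, since the term $Ch^{p+1}$ is absorbed at each of the boundedly many steps. The last subspace $V_j$ contains $x^+-x$, and therefore
$$\|x^+-\bar x_\theta\|\ge c'_\varepsilon h^p.$$
So, for each seed and each $x\in D$, this inequality fails on a subset of $\Omega'\cap\Omega_{x,h}$ of measure at most $\varepsilon|\Omega_{x,h}|$.

The distribution of $(\theta,x)$ in the statement has density at most $Ch^{-n}$. It is supported where $x\in D$ and $\theta\in\Omega'\cap\Omega_{x,C_1h}$, for a constant $C_1$. Also, by Fubini's theorem,
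$$\int_D|\Omega_{x,C_1h}|\,dx\le Ch^n.$$
We apply the previous paragraph with $C_1h$ in place of $h$ and integrate over $x$ and the seed. The probability of failure is at most $C\varepsilon$, which gives (6) after renaming $\varepsilon$.

If the method has order greater than $p$ at $\bar x_\theta$, the conditional probability of failure in (6), given $\theta$, tends to one as $h=1/k\to0$. By dominated convergence, the parameters with the latter property have probability at most $\varepsilon$. Since $\varepsilon$ is arbitrary, the last assertion follows. □

For $F_0(y)=y$, the systems in Theorem 2.2 are quadratic and their Jacobians are symmetric and close to the identity. The bound therefore applies even to well-conditioned local minimization.

Some restriction of the form $q=O(n)$ is necessary. With $n$ products, a method can recover $J_F(x)$, invert it within its own rules and run (3) without any step (S). Componentwise divided-difference matrices, which need about $n$ evaluations, are likewise outside the theorem. We also make no claim about families with a prescribed sparsity pattern.

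**Corollary 2.1.** *The following bounds hold for methods of size $q$ in dimension $n\ge2q+2$.*

(a) *A method with at most $s$ solves has order at most $2^s$, which is the order of $s$ Newton steps.*

(b) *Suppose that a method performs $m$ factorizations and $s=am+b$ solves in a fixed sequence, where $a,b$ are integers and $0\le b<m$. Then its order is at most $(a+1)^{m-b}(a+2)^b$, which is attained by (3).*

(c) *If, in (b), each factorization costs at least $C_f>0$ and each solve at least $C_s>0$, then the logarithm of the efficiency index is at most*
$$E=\max_{k\ge1}\frac{\ln(1+k)}{C_f+kC_s}. \tag{7}$$
*When these are the exact and only costs, $E$ is attained by Shamanskii's method, that is, by (3) with one cycle of optimal length $k$.*

**Proof.** In (a), we open a cycle just before each solve, so that the type is $(1,\dots,1)$. In (b), the product (2) with $\sum s_i=s$ is largest when the $s_i$ differ by at most one. In (c),
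$$\ln p=\sum_i\ln(1+s_i)\le E\sum_i(C_f+s_iC_s).$$
Theorems 2.1 and 2.2 complete the proof. □

For dense Gaussian elimination, $C_f=(n^3-n)/3$ and $C_s=n^2$ products and quotients. The optimal length is then $k\sim n/(3\ln n)$, so Shamanskii's method satisfies the size restriction for large $n$, and $E\sim3\ln n/n^3$.

The computational efficiency index of [15] also charges $n$ for each value of $F$ and $n^2$ for each Jacobian. The upper bound (7) remains valid. Since both $C_f/(C_f+n^2)$ and $C_s/(C_s+n)$ are at least $1-3/n$, Shamanskii's method achieves at least $(1-3/n)E$. Thus no method covered by (c) improves the logarithm of this index by more than a factor $1+O(1/n)$.

## 3. Methods with general matrix computations

The proof of Theorem 2.2 uses the fact that the solution of a linear system can be verified by a few products. Other operations read the entries of the Jacobian and need not have this property. We now replace (S) by the following step.

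**(M)** *Matrix computation.* The method receives the value of an arbitrary vector-valued semialgebraic function of $x$, the previous answers and all the entries of the matrices in the list.

This includes linear solves, relaxation sweeps, incomplete factorizations, eigenvectors and trust-region subproblems. The type now counts the steps (M), which contribute no vectors to the size. We call a method *semialgebraic* if it is deterministic and is described by finitely many semialgebraic rules.

We regard the computed quantities as Puiseux series in the initial error $h$. All fields below are algebraically closed subfields of a valued field with valuation $\nu$, and $K\langle a\rangle$ denotes the algebraic closure of $K(a)$. We write $\operatorname{tr}$ for transcendence degree.

The valuation of a vector is the least valuation of its entries. A vector $a$ is *integral* if $\nu(a)\ge0$, and then $\tilde a$ denotes its residue. The residue field of $K$ is $\tilde K$. The *leading vector* of $a\ne0$ is the residue of $h^{-\nu(a)}a$. An integral tuple is *generic over $K$* if its residues are algebraically independent over $\tilde K$.

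We recall three standard facts; for the first two, see [16].

**(V1)** $\operatorname{tr}(\tilde K'/\tilde K)\le\operatorname{tr}(K'/K)$.

**(V2)** Generic tuples of any length can be adjoined to $K$. If $\tau$ is generic over $K$, the residue field of $K\langle\tau\rangle$ is $\tilde K\langle\tilde\tau\rangle$. If $\tau'$ is another generic tuple of the same length, then $\tau\mapsto\tau'$ extends to a $K$-isomorphism $K\langle\tau\rangle\to K\langle\tau'\rangle$ that preserves $\nu$.

**(V3)** By elimination with complete pivoting, a subspace $V$ defined over $K$ has an integral basis over $K$ whose matrix contains an identity submatrix of full size. Hence the space $\tilde V$ of residues of its integral vectors is defined over $\tilde K$ and has the same dimension as $V$. The residue space of $V^\perp$ is $\tilde V^\perp$, where orthogonality refers to $u^Tv$.

The next lemma limits the number of solutions of linear systems that can be anticipated from a small amount of information about the matrix.

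**Lemma 3.1.** *Let the $n\times n$ matrix $L$ be generic over $N_*$, and let $N_{-1}\supset N_*$ satisfy $\operatorname{tr}(N_{-1}/N_*)\le\rho$. Let $W_0\subset\dots\subset W_k$ be subspaces of dimension at most $w$. Suppose that $W_l$ has a basis over $N_{l-1}$, and that $N_l$ is obtained from $N_{l-1}$ by adjoining $Lu$ and $L^Tu$ for $u$ in this basis. Let $Y$ be a space of residue vectors of dimension $\mu$, defined over $\tilde N_{-1}$, and put*
$$z_l=\dim(\tilde W_l\cap\tilde L^{-1}Y).$$
*Then*
$$(z_l-z_{l-1})(n-2w-\mu)\le\rho,\qquad l=1,\dots,k. \tag{8}$$

**Proof.** Put $w'=\dim W_{l-1}$ and $z=z_l-z_{l-1}$. Prescribing a matrix and its transpose on $W_{l-1}$ imposes $n^2-(n-w')^2$ independent linear conditions. At each stage, the new conditions have coefficients in the preceding field, so only independent ones can increase the transcendence degree. By (V1),
$$\operatorname{tr}(\tilde N_{l-1}/\tilde N_*)\le\rho+n^2-(n-w')^2.$$
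The field $\tilde N_{l-1}$ defines $\tilde W_l$ and the restrictions of $\tilde L$ and $\tilde L^T$ to $\tilde W_{l-1}$.

We choose $z$ vectors in $\tilde W_l\cap\tilde L^{-1}Y$ that are independent modulo $\tilde W_{l-1}$. We adjoin their coordinates in $\tilde W_l$ and the coordinates in $Y$ of their images under $\tilde L$. These are at most $z(w+\mu)$ elements.

Over the resulting field, $\tilde L$ is known on a space of dimension $w'+z$, and $\tilde L^T$ on a space of dimension $w'$. So $\tilde L$ belongs to an affine space of dimension $(n-w')(n-w'-z)$ defined over that field. Its entries are algebraically independent over $\tilde N_*$, and therefore
$$n^2\le\rho+n^2-(n-w')^2+z(w+\mu)+(n-w')(n-w'-z).$$
This gives $z(n-w'-w-\mu)\le\rho$, which implies (8). □

**Theorem 3.1.** *Consider a semialgebraic method with steps (C), (E) and (M), of type $(s_1,\dots,s_m)$ and size $q$. Suppose that its steps return at most $r$ real numbers in total, and that*
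$$32q^2(r+3n)<n^2. \tag{9}$$
*Let $F(y)=L_0(y-\bar x)+B(y-\bar x,y-\bar x)$, with $B$ symmetric and bilinear, and let $x=\bar x+hd$. Then, for almost every $(\bar x,d,L_0,B)$, there is $c>0$ such that*
$$\|x^+-\bar x\|\ge c\,h^p$$
*for all sufficiently small $h>0$, where $p$ is given by (2).*

**Proof.** *Step 1. Reduction to valued fields.* The rules are defined over a finitely generated subfield of $\mathbb R$. Let $k_0\subset\mathbb C$ be its algebraic closure. Almost every $(\bar x,d,L_0,B)$ has algebraically independent coordinates over $k_0$, and we fix such a tuple.

For small $h$ the sequence of steps is constant. Each computed quantity is a semialgebraic function of $h$, hence a Puiseux series, and $\nu$ is its order in $h$. By the transfer principle for real closed fields, the value of each rule is algebraic over the field generated by $k_0$ and its arguments (see [17, Chapters 2 and 3]).

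We write
$$F(x+\xi)=hf+L\xi+B(\xi,\xi),\qquad f=L_0d+hB(d,d),\qquad L=L_0+2hB(d,\cdot).$$
The zero is $\bar\xi=-hd$. The residues of $(x,f,L,B)$ are $(\bar x,L_0d,L_0,B)$, which are algebraically independent. So $(f,L,B)$ is generic over $K_0=k_0\langle h,x\rangle$. Comparing transcendence degrees, we see that all our quantities lie in $\mathbb K=K_0\langle f,L,B\rangle$.

For a subspace $V$, let
$$e(V)=\sup_{a\in V}\nu(a-\bar\xi)\ge1.$$
If $\bar\xi\notin V$, a vector $a\in V$ attains this supremum exactly when the leading vector of $a-\bar\xi$ is not in $\tilde V$. Such a *best approximation* exists: in (V3), take the vector of $V$ with the same pivot coordinates as $\bar\xi$.

Let $V$ be spanned by the vectors chosen before the first step (M), or by all the vectors if there is no such step. We apply Lemma 3.1 to their successive spans, with
$$N_*=N_{-1}=K_0\langle f,B\rangle,\qquad W_0=0,\qquad Y=\operatorname{span}\tilde f,\qquad\rho=0.$$
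Since $n>2q+1$, it gives $d=\tilde L^{-1}\tilde f\notin\tilde V$. Hence $e(V)=1$.

Now fix a step (M). Let $V$ be the span of the vectors chosen before it, and let $U\subset V$ be the corresponding space for the first step (M) of the same cycle. Thus $U$ contains the data of the list. Let $V'$ be the span of the vectors chosen before the next step (M), or of all the vectors if there is none. We will prove that, if $e(V)$ is finite,
$$e(V')\le e(U)+e(V). \tag{10}$$
By induction, the final space then has $e\le p$. Since it contains $x^+-x$, the theorem follows.

*Step 2. The unknown part of $B$.* Let $K$ be generated over $K_0$ by the answers up to and including the fixed step. Then $\operatorname{tr}(K/K_0)\le r$. Let $\Delta$ be the space of symmetric bilinear maps $\delta$ such that
$$\delta(U,\cdot)=0,\qquad\delta(V,V)=0,\qquad u^T\delta(V,\cdot)=0\quad\text{for all }u\in V.$$
It is defined over $K$. Let $M$ be obtained from $K$ by adjoining $f$, $L$ and the values at $B$ of the linear forms over $K$ that vanish on $\Delta$. We claim that
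$$\operatorname{tr}(M/K_0)\le\operatorname{tr}(\mathbb K/K_0)-\dim\Delta. \tag{11}$$

To see this, we build $M$ following the execution, starting with $U=V=0$ and the field $K_0\langle f,L\rangle$. Whenever $U$ or $V$ grows, the new vectors lie in the current field. So the new space $\Delta$ is defined over that field, and we need to adjoin only as many values as the decrease of $\dim\Delta$. The evaluations and the listed matrices are determined by their data, $f$, $L$ and $B$ modulo $\Delta$. Consequently, each answer already belongs to the current field. This proves (11).

Take a basis $\delta_1,\dots,\delta_\kappa$ of $\Delta$ over $K$ as in (V3), and let $\tau$ be the pivot coordinates of $B$. Then
$$B=B_*+\sum_t\tau_t\delta_t,$$
where $B_*$ is integral and defined over $M$. The residues of $(f,L,B)$ lie in $\tilde M\langle\tilde\tau\rangle$. By (11) and (V1), $\tau$ is generic over $M$. Also, $\mathbb K=M\langle\tau\rangle$.

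*Step 3. The next term of the zero.* Put $\alpha=e(U)\le\beta=e(V)$. We first find a best approximation in $V$ defined over $M$.

Let $Z$ be a basis matrix of $V$ as in (V3), and let $\Lambda$ be an integral left inverse of $LZ$ over $M$. Starting from $a=0$, the iteration $a\leftarrow a-Z\Lambda F(x+a)$ stays in $V\cap M^n$. If $a^*$ is any best approximation, one iteration changes $\nu(a-a^*)$ to a value at least $\min\{1+\nu(a-a^*),\beta\}$. After finitely many iterations, $a$ is a best approximation in $V$. In the same way we obtain a best approximation $a_0\in U\cap M^n$.

The vector $b=a-J_F(x+a_0)^{-1}F(x+a)$ lies in $M^n$. Since $F$ is quadratic,
$$b-\bar\xi=J_F(x+a_0)^{-1}B(2a_0-a-\bar\xi,\ a-\bar\xi). \tag{12}$$
Let $g_1$ and $g_2$ be the residues of $h^{-\alpha}(2a_0-a-\bar\xi)$ and $h^{-\beta}(a-\bar\xi)$. Then $g_2\notin\tilde V$.

We also have $g_1\notin\tilde U$. Indeed, if $\alpha<\beta$, then $g_1$ is twice the leading vector of $a_0-\bar\xi$. If $\alpha=\beta$, then $2a_0-a$ is a best approximation in $V$, so $g_1\notin\tilde V$.

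By (12), $\nu(b-\bar\xi)\ge\alpha+\beta>\beta$. Hence $\bar\xi$ may be replaced by $b$ in the definitions of $g_1$ and $g_2$, and these vectors are defined over the residue field of $K_0\langle a_0,a,b\rangle$.

Suppose that (10) is false. Then some $a'\in V'$ satisfies $\nu(a'-\bar\xi)>\alpha+\beta$. Taking the residue of $h^{-\alpha-\beta}(b-a')$, we get
$$\tilde L^{-1}\tilde B(g_1,g_2)\in\tilde W,\qquad W=V'+\operatorname{span}b. \tag{13}$$

On the other hand, the vectors $\tilde\delta_t(g_1,g_2)$ span a space that contains $\tilde V^\perp$. To verify this, note that $\Delta$ contains
$$\delta(\xi,\xi')=\bigl(\ell_0(\xi)\ell(\xi')+\ell_0(\xi')\ell(\xi)\bigr)v$$
whenever $\ell_0$ vanishes on $U$, $\ell$ vanishes on $V$ and $v\in V^\perp$. We choose an integral $\ell$ with $\tilde\ell(g_2)\ne0$. If $\tilde\ell(g_1)\ne0$, we take $\ell_0=\ell$. Otherwise we take an integral $\ell_0$ with $\tilde\ell_0(g_1)\ne0$. In both cases, for integral $v$, the vector $\tilde\delta(g_1,g_2)$ is $\tilde v$ times a nonzero scalar.

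*Step 4. Independent continuations.* Let $\mu=\lfloor n/(8q)\rfloor$. By (9), $n>96q^2$, so $\mu\ge n/(16q)$. We adjoin tuples $\tau^{(1)},\dots,\tau^{(\mu)}$ of length $\kappa$, jointly generic over $\mathbb K$. By (V2), there are embeddings $\sigma_i$ of $\mathbb K$ that fix $M$, preserve $\nu$ and send $\tau$ to $\tau+\tau^{(i)}$. They describe $\mu$ problems that share $L$ and all the answers so far. Their quadratic parts are
$$B_i=B+\sum_t\tau^{(i)}_t\delta_t.$$

Put $y_i=\tilde B_i(g_1,g_2)$, $Y=\operatorname{span}\{y_1,\dots,y_\mu\}$ and $W_0=V+\operatorname{span}b$. By Step 3, the $y_i$ are independent generic points of an affine space of dimension at least $n-q>q+\mu$. As $\dim W_0\le q+1$, they are linearly independent modulo $\tilde L\tilde W_0$.

Let $u_1,\dots,u_k$, $k\le q$, be the vectors chosen after the fixed step that span $V'$ together with $V$, in their order of appearance. Only evaluations are answered in this part of the execution. Therefore $u_l$ is defined over
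$$K\langle f,B,Lu_j,L^Tu_j:j<l\rangle.$$
We set
$$\begin{aligned}
W_l&=W_0+\operatorname{span}\{\sigma_iu_j:i\le\mu,\ j\le l\},\\
N_*&=K_0\langle f,B,\tau^{(1)},\dots,\tau^{(\mu)}\rangle,\\
N_{-1}&=N_*\langle K,a_0,a,b\rangle.
\end{aligned}$$
The matrix $L$ is generic over $N_*$, and $\operatorname{tr}(N_{-1}/N_*)\le r+3n$. The maps $B_i$ and the space $W_0$ are defined over $N_{-1}$, and $Y$ is defined over its residue field. Applying $\sigma_i$ and using induction on $l$, we see that $\sigma_iu_l$ is defined over $N_{l-1}$. So Lemma 3.1 applies with $\rho=r+3n$ and $w=1+\mu q$.

The independence of the $y_i$ gives $z_0=0$. Applying each $\sigma_i$ to (13) gives $z_k=\mu$. Hence some increment satisfies $z_l-z_{l-1}\ge\mu/q\ge n/(16q^2)$. Moreover,
$$n-2w-\mu\ge n-2-\frac{3n}{8}\ge\frac n2.$$
Then (8) yields $n^2/(32q^2)\le r+3n$, which contradicts (9). This proves (10). □

For fixed $q$, condition (9) allows $r$ to be a fixed fraction of $n^2$, and this order of magnitude cannot be improved. A single step (M) that returns the $n^2$ entries of $J_F(x)^{-1}$, followed by $k$ evaluations, gives order $k+1$ by (3).

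In contrast, suppose that $q$ and the type are fixed and that the steps (M) return preconditioners described by $o(n^2)$ numbers. Then the bound (2) holds for large $n$, however often the semialgebraic rules apply those preconditioners.

## 4. Numerical results

In this section we illustrate the bounds with known methods and published data; no new computations are reported. Table 1 compares the order of several methods with the maximal order for their type.

**Table 1.** Order and maximal order for the same type.

| Method | Type | Order | Bound (2) |
|---|---|---|---|
| Newton (N) | (1) | 2 | 2 |
| Chebyshev [9] | (2) | 3 | 3 |
| Midpoint (MP) | (1,1) | 3 | 4 |
| Jarratt [18] | (1,1) | 4 | 4 |
| Modified Newton–Jarratt [15] | (1,2) | 6 | 6 |
| RNM [1] | (1,1,1) | 5 | 8 |
| NM [1] | (1,1,1) | 6 | 8 |

Four of these methods reach the bound. Under the hypotheses of Theorem 2.2, additional evaluations or different weights cannot raise their order while the type remains the same.

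Table 2 is obtained by multiplying the iteration counts of [1, Table 1] by the number of linear systems per iteration.

**Table 2.** Linear solves in the experiments of [1].

| Example | N | MP | NM | RNM |
|---|---|---|---|---|
| (a) | 9 | 12 | 12 | 15 |
| (b) | 17 | 22 | 21 | 24 |
| (c) | 10 | 14 | 15 | 15 |
| (d) | 12 | 20 | 18 | 15 |
| (e) | 171 | 88 | 21 | 36 |
| (f) | 331 | 422 | 390 | 468 |
| (g) | 9 | 12 | 12 | 15 |

Newton's method needs the most iterations in every example, but the fewest solves in all except (e). In that example, the convergence is affected by singularities of the Jacobian away from the zero [1], a situation that a local analysis does not describe. These systems are small or structured, and the zero in (f) is singular, so the table illustrates Corollary 2.1(a) without being a test of it.
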